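# Belief net responses as beta mixtures with imaginary counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a BDe prior, many different tables of weights represent the same posterior distribution for a Bayesian belief network, and each table suggests its own beta distribution for a query response. This paper asks whether the exact distribution of the query is an average of these betas. For decomposable networks it is, provided that the tables are allowed complex entries. The mixing weight is an explicit analogue of the hypergeometric law. Positive real tables do not suffice, and no other network structure admits such a formula for all of its queries. The formula supplies a valid form of a mixture conjecture of Kleiter (1996) that was refuted by Hooper (2008). When conditional probability tables have bounded size, it also yields k bits of the posterior distribution function in time polynomial in k, the network size, and the sample size. The tail exponents of the distribution are determined as well. Under a simple condition they equal the upper Fréchet bounds for the counts behind the query.

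**Keywords:** Bayesian network, BDe prior, beta mixture, Fréchet bound, hyper Dirichlet law, Mellin–Barnes integral, query response.

## 1 Introduction

A belief network estimates probabilities by combining parameters from several small tables. Uncertainty about the parameters gives each such probability, or query, a posterior distribution. Consider a machine with two components that fail independently, modeled by two binary variables and no arc. Suppose the two failure probabilities are independent and uniformly distributed. The probability that both components fail is their product, with density $-\log t$ on $(0,1)$.

These uniform distributions satisfy BDe constraints; i.e., they can be attributed to a table of (possibly fictitious) counts. Any of the tables

$$\begin{pmatrix}\delta&1-\delta\\ 1-\delta&\delta\end{pmatrix},\qquad 0<\delta<1,$$

will do, since the network records only the row and column totals. Had an arc been present, the table would have been unique and the query would have been $\mathrm{Beta}(\delta,2-\delta)$. One might hope to recover $-\log t$ by averaging over the unrecorded count $\delta$. This fails, because each of these beta densities grows like a power of $1/t$ near zero. However, writing $\mathrm{be}(t;r,s)=t^{r-1}(1-t)^{s-1}\Gamma(r+s)/\{\Gamma(r)\Gamma(s)\}$, we have

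$$-\log t=\int_{-\infty}^{\infty}\mathrm{be}\!\left(t;\tfrac12+iv,\tfrac32-iv\right)\frac{\pi}{2\cosh^2(\pi v)}\,dv. \tag{1}$$

The average is exact if the unrecorded count varies in the imaginary direction.

Most work on query distributions concerns approximations or moments. Kleiter (1996) and Van Allen, Singh, Greiner, and Hooper (2008) fit beta distributions, and Hooper, Abbasi-Yadkori, Greiner, and Hoehn (2009) improve the approximate mean and variance. Nakamura, Nishino, and Yasuda (2026) compute the exact variance of a marginal probability in polynomial time for networks of bounded treewidth. Hooper (2008) shows that, under BDe constraints, a query is exactly beta when it is a parameter of an equivalent network. He also refutes a conjecture of Kleiter on finite beta mixtures, and remarks that the BDe table is in general not determined by the posterior.

The present paper shows that this lack of uniqueness governs the exact distribution. Identity (1) extends to every query in every decomposable network, with any amount of evidence and any number of variables summed out. Section 2 sets out the assumptions. Section 3 gives the mixture formula and its computational consequence. Section 4 determines the tails and uses them to show that the hypotheses cannot be weakened. Section 5 returns to Kleiter's conjecture.

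## 2 Notation and assumptions

Let $\boldsymbol X=X_1\cdots X_n$ list the nodes of a directed acyclic graph (DAG), with parents preceding children. Each variable has a finite domain with at least two values. Let $\boldsymbol F_j$ denote the parents of $X_j$ and let $\boldsymbol G_j=\boldsymbol F_jX_j$ denote its family. The joint probability $p_{\boldsymbol x}$ is a product of entries $\theta_{c|\boldsymbol f}$ from conditional probability tables (CPtables).

A query is specified by a hypothesis $\boldsymbol H=\boldsymbol h$ and evidence $\boldsymbol E=\boldsymbol e$, where $\boldsymbol H$ is nonempty and disjoint from $\boldsymbol E$. Define the events $S=\{\boldsymbol H=\boldsymbol h,\boldsymbol E=\boldsymbol e\}$ and $T=\{\boldsymbol H\ne\boldsymbol h,\boldsymbol E=\boldsymbol e\}$. The query is the random variable

$$q=p_S/(p_S+p_T).$$

A *table* $\mu$ assigns a real or complex number $\mu_{\boldsymbol x}$ to each configuration, or cell, $\boldsymbol x$. We write $\mu_S$ for its total over an event $S$. If $Y$ is a function of $\boldsymbol X$, then the margin $\mu_Y$ lists the totals $\mu_y$ over the nonempty events $\{Y=y\}$. For any table or margin, $\Gamma(\mu)$ is the product of the gamma functions of its entries and $\|\mu\|$ is the sum of their absolute values. Expectation is denoted by $\mathcal E$.

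**BDe posterior.** There is a positive table $\alpha$, with total $N$, such that the CPtable rows are independent Dirichlet vectors whose weights are the entries of the margins $\alpha_{\boldsymbol G_j}$. This is the posterior resulting from a BDe prior and complete data (Heckerman, Geiger, and Chickering, 1995). A table $\mu$ is said to *match* $\alpha$ if $\mu_{\boldsymbol G_j}=\alpha_{\boldsymbol G_j}$ for all $j$. Every positive matching table gives the same posterior.

**Perfect structure.** Any two parents of a node are joined by an arc. It follows that $\boldsymbol F_j\subseteq\boldsymbol G_l$, where $X_l$ is the last parent of $X_j$. Perfect DAGs represent exactly the decomposable models, and the posterior is then the hyper Dirichlet law of Dawid and Lauritzen (1993). Examples include chains, trees, naive Bayes, and tree-augmented naive Bayes. For a given query it suffices that $\boldsymbol{HE}$ and its ancestors form a perfect DAG, since the other variables can be discarded.

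Both assumptions are in force unless stated otherwise.

Let $\mathcal Z$ be the space of real tables with all family margins zero. Its orthogonal complement $\mathcal L$ consists of the sums of functions that each depend on a single family. Choose a baseline value for each variable, and call a cell *free* if its off-baseline variables do not all lie in one family. The proof of Lemma 1 shows that the nonfree cells serve as coordinates on $\mathcal L$, say $\mathcal L=\{(\xi',R\xi')\}$ for a matrix $R$. Then $\mathcal Z=\{(-R^{\mathsf T}v',v')\}$, so the free cells serve as coordinates on $\mathcal Z$.

Let $d\xi$ and $dv$ denote Lebesgue measure in these coordinates, with a factor $1/(2\pi)$ included in $dv$ for each free cell. If $\mathcal Z=\{0\}$, then $dv$ is a unit mass. For a Schwartz function $\Phi$ on the space of all real tables, with Fourier transform $\hat\Phi(v)=\int e^{i\langle v,\xi\rangle}\Phi(\xi)\prod d\xi_{\boldsymbol x}$, Fourier inversion gives

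$$\int_{\mathcal L}\Phi(\xi)\,d\xi=\int_{\mathcal Z}\hat\Phi(v)\,dv. \tag{2}$$

## 3 Query distributions as mixtures over matching tables

The mixing weight of a matching table $\mu$ will be

$$w(\mu)=\frac{\Gamma(\mu)}{K(\alpha)},\qquad\text{where}\qquad K(\alpha)=\Gamma(N)\prod_{j=1}^n\frac{\Gamma(\alpha_{\boldsymbol G_j})}{\Gamma(\alpha_{\boldsymbol F_j})}$$

and $\alpha_{\boldsymbol F_j}=N$ if $X_j$ has no parents. This expression has a familiar counterpart. In a decomposable model, the conditional probability of a table of counts given its family margins is a ratio of factorials (Sundberg, 1975). Replacing each factorial $m!$ in that ratio by $1/\Gamma(m)$ produces $w$.

Two lemmas are required. The first is a version of the known fact that the hyper Dirichlet law is the conjugate prior for the log-linear parameters (Massam, Liu, and Dobra, 2009). A proof is included to fix the constant.

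**Lemma 1.** Let $\gamma$ have a gamma distribution with shape $N$ and unit scale, independently of the CPtables. Then the table $\xi_{\boldsymbol x}=\log(\gamma p_{\boldsymbol x})$ has density $g(\xi)/K(\alpha)$ on $\mathcal L$, where $g(\xi)=\prod_{\boldsymbol x}\exp(\alpha_{\boldsymbol x}\xi_{\boldsymbol x}-e^{\xi_{\boldsymbol x}})$.

*Proof.* In each row put $\eta_{c|\boldsymbol f}=\log(\theta_{c|\boldsymbol f}/\theta_{0|\boldsymbol f})$, where 0 is the baseline value. The joint density of $\log\gamma$ and the off-baseline $\eta_{c|\boldsymbol f}$ is $\gamma^Ne^{-\gamma}\prod\theta_{c|\boldsymbol f}^{\alpha_{\boldsymbol fc}}/K(\alpha)=g(\xi)/K(\alpha)$. It remains to show that $(\log\gamma,\eta)\mapsto\xi$ is a volume-preserving bijection onto $\mathcal L$.

Use induction on $n$, starting from the single cell $\xi=\log\gamma$. Let $\xi^-$ and $\mathcal L^-$ refer to the first $n-1$ variables. Then

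$$\xi_{\boldsymbol x^-c}=(\xi^-_{\boldsymbol x^-}+\log\theta_{0|\boldsymbol f})+\eta_{c|\boldsymbol f}.$$

Functions of $\boldsymbol F_n$ belong to $\mathcal L^-$ because the DAG is perfect. Hence every element of $\mathcal L$ is uniquely an element of $\mathcal L^-$ plus an array $\eta_{c|\boldsymbol f}$ with $\eta_{0|\boldsymbol f}=0$. For fixed $\eta$, the term in parentheses is a translation of $\xi^-$ within $\mathcal L^-$. The nonfree cells with $c=0$ are those of the smaller network. There is one further nonfree cell for each pair $\boldsymbol fc$ with $c\ne0$, and its entry is $\eta_{c|\boldsymbol f}$ plus the entry of one of the former cells. The change of coordinates is thus a composition of two shears. ∎

**Lemma 2.** There is an absolute constant $C$ such that, for $M\ge2$, $1/M\le a\le M$, and real $v$,

$$\big|\log|\Gamma(a+iv)|+\pi|v|/2\big|\le CM\log(M+|v|).$$

For $a\ge1$ this follows from Stirling's formula and the inequality $|v|\arctan(a/|v|)\le a$. For $a<1$ use $\Gamma(z)=\Gamma(z+1)/z$.

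**Theorem 1.** Write $\mu=\alpha+iv$ for $v\in\mathcal Z$. Then $\int_{\mathcal Z}w(\mu)\,dv=1$, and every query has the density

$$f(t)=\int_{\mathcal Z}\mathrm{be}(t;\mu_S,\mu_T)\,w(\mu)\,dv,\qquad 0<t<1. \tag{3}$$

The integral converges absolutely and $f$ is real analytic.

*Proof.* Let $\phi$ be a polynomial. For any real table $\xi$, put $q(\xi)=\sum_Se^{\xi_{\boldsymbol x}}/\sum_{S\cup T}e^{\xi_{\boldsymbol x}}$. Each derivative of $q(\xi)$ is bounded, so $\Phi(\xi)=g(\xi)\phi(q(\xi))$ is a Schwartz function. Its transform is

$$\hat\Phi(v)=\int\phi\Big(\frac{z_S}{z_S+z_T}\Big)\prod_{\boldsymbol x}z_{\boldsymbol x}^{\mu_{\boldsymbol x}-1}e^{-z_{\boldsymbol x}}dz_{\boldsymbol x}=\Gamma(\mu)\int_0^1\phi(t)\,\mathrm{be}(t;\mu_S,\mu_T)\,dt.$$

The second equality is the usual construction of a beta variable from gamma variables when $\mu$ is positive, and it extends by analytic continuation to $\operatorname{Re}\mu_{\boldsymbol x}>0$. Lemma 1 and (2) now give

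$$\mathcal E\,\phi(q)=\int_{\mathcal Z}w(\mu)\int_0^1\phi(t)\,\mathrm{be}(t;\mu_S,\mu_T)\,dt\,dv.$$

Taking $\phi=1$ proves the first assertion.

Interchanging the integrals needs justification, because the beta factor can grow exponentially in $v$. By Lemma 2, $|w(\mu)\,\mathrm{be}(t;\mu_S,\mu_T)|$ is at most a polynomial in $\|v\|$ times $t^{\alpha_S-1}(1-t)^{\alpha_T-1}e^{-\pi\psi(v)/2}$, where

$$\psi(v)=\|v\|-|v_S|-|v_T|+|v_S+v_T|\ge0.$$

Suppose $v\in\mathcal Z$ and $\psi(v)=0$. Then $v$ vanishes outside $S\cup T$, does not change sign within $S$ or within $T$, and has $v_S=-v_T$. Fix a variable in $\boldsymbol H$ and consider the event that it disagrees with $\boldsymbol h$. This event is disjoint from $S$, so $v$ does not change sign on it. Its total is zero since $v\in\mathcal Z$, so $v$ vanishes on it. Such events cover $T$. Hence $v_S=-v_T=0$ and $v=0$.

By homogeneity and compactness, $\psi(v)\ge c\|v\|$ on $\mathcal Z$ for some $c>0$. Fubini's theorem applies, and (3) follows because a finite complex measure on $[0,1]$ is determined by its moments. For complex $t$ near $(0,1)$ the bound increases by a factor of at most $\exp\{(|\arg t|+|\arg(1-t)|)\|v\|\}$, which proves analyticity. ∎

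If $\boldsymbol{HE}$ lies within a family, then $\mu_S$ and $\mu_T$ do not vary and $q\sim\mathrm{Beta}(\alpha_S,\alpha_T)$. For perfect DAGs this recovers the beta distributions of Hooper (2008). The first assertion of the theorem, continued analytically in $\alpha$, states that

$$\int_{\mathcal Z}\Gamma(\mu+iv)\,dv=K(\mu)\qquad\text{whenever all }\operatorname{Re}\mu_{\boldsymbol x}>0. \tag{4}$$

**Example 1.** Take two unconnected binary variables. Suppose the first row and first column of $\alpha$ have totals $r$ and $c$, and the grand total is $s$. A matching table is determined by its first entry $\delta$, and its weight is

$$W(\delta;r,c,s)=\frac{\Gamma(s)\,\Gamma(\delta)\Gamma(r-\delta)\Gamma(c-\delta)\Gamma(s-r-c+\delta)}{\Gamma(r)\Gamma(s-r)\Gamma(c)\Gamma(s-c)}. \tag{5}$$

Here (4) is the first lemma of Barnes (1908). Setting $r=c=1$, $s=2$, and $\delta=\frac12+iv$ yields (1).

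Now take binary variables with structure $B\leftarrow A\rightarrow C$. Kleiter claimed that the query $P\{a_1\mid b_1,c_1\}$ is beta, and Hooper used it as a counter-example. There is one free cell for each value of $A$, and the exact density is

$$\iint\mathrm{be}(t;\delta_1,\delta_2)\prod_{j=1}^2W(\delta_j;\alpha_{a_jb_1},\alpha_{a_jc_1},\alpha_{a_j})\,\frac{dv_j}{2\pi},\qquad\delta_j=\alpha_{a_jb_1c_1}+iv_j.$$

In large networks the dimension of $\mathcal Z$ is exponential in $n$. The query depends only on $\mu_S$ and $\mu_T$, however, and their mixing weight can be assembled from small two-way tables, one node at a time. This leads to the next result, proved in the Appendix.

**Theorem 2.** Fix $d$. Suppose each CPtable has at most $d$ entries, and the Dirichlet weights are given as rational numbers in $[1/M,M]$, where $M\ge2$. Given a query, a rational $t\in(0,1)$, and $k\ge1$, a deterministic algorithm computes $P(q\le t)$ to within $2^{-k}$ in time polynomial in $k$, $M$, and the length of the input.

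For a fixed prior, $M$ grows at most linearly with the sample size. Simulation needs on the order of $4^k$ draws for the same accuracy. The degree of the polynomial depends on $d$, and no claim is made about speed at low precision.

Mellin–Barnes integrals for products of independent beta and gamma variables are classical (Springer and Thompson, 1970). They do not directly handle the sums of dependent products that occur in a general query. Closer in method is the relation between Euler-type and Mellin–Barnes integrals for $A$-hypergeometric functions; see Section 5 of Berkesch, Forsgård, and Passare (2014). Identity (4) is of that type. Theorem 1 adds that a single weight on the matching tables gives the density of every query as a convergent beta mixture.

## 4 Tail behaviour and the limits of the representation

The count $\alpha_S$ is usually not determined by the posterior, but its upper Fréchet bound

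$$\bar\alpha_S=\max\{\mu_S:\ \mu\ge0\text{ matches }\alpha\}$$

is. Such bounds are studied in disclosure limitation, where they measure what published margins reveal about a confidential table (Dobra and Fienberg, 2000). The distribution function of a $\mathrm{Beta}(r,s)$ variable is of order $t^r$ near zero. The next theorem identifies the quantity that takes the place of $r$ for a general query. The symbol $\asymp$ means that the ratio of the two sides stays between positive constants.

**Theorem 3.** As $t\downarrow0$ we have $P(q\le t)\asymp t^\lambda(\log 1/t)^m$, where $m$ is a nonnegative integer and

$$\lambda=\min_{\boldsymbol z\in T}\ \max\{\mu_S:\ \mu\text{ is real and matches }\alpha,\ \ \mu_{\boldsymbol x}\ge0\text{ for }\boldsymbol x\ne\boldsymbol z,\ \ \mu_{\boldsymbol z}\ge-\mu_S\}. \tag{6}$$

Thus $\lambda\ge\bar\alpha_S$. Equality holds if some nonnegative matching table attaining $\bar\alpha_S$ has $\mu_T>0$. We have $m=0$ for $\alpha$ outside a finite union of hyperplanes. The same statements hold for $1-q$, with $S$ and $T$ interchanged.

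The proof replaces sums by their largest terms. This is the standard Newton polyhedron method; see Nilsson and Passare (2013) and, for Bayesian integrals, Borinsky, Sattelberger, Sturmfels, and Telen (2023).

*Proof.* Write $\xi=s-u$, where $s$ is a constant and $\min_{\boldsymbol x}u_{\boldsymbol x}=0$. Integrating $g$ over $s$ gives

$$\Gamma(N)\,e^{-\langle\alpha,u\rangle}\Big(\sum e^{-u_{\boldsymbol x}}\Big)^{-N}\asymp e^{-\langle\alpha,u\rangle}=N\int_0^\infty e^{-\langle\alpha,u+s\rangle}ds.$$

The query is unchanged when a constant is added to $u$. Up to constant factors, its probabilities may therefore be found by integrating $e^{-\langle\alpha,u\rangle}$ over the corresponding part of the cone $\{u\in\mathcal L:u\ge0\}$. Also, $\log\{(1-q)/q\}$ differs from $\min_Su-\min_Tu$ by a bounded amount. Define

$$Q_{\boldsymbol z}=\{u\in\mathcal L:\ u\ge0,\ \ u_{\boldsymbol x}\ge u_{\boldsymbol z}+1\text{ for all }\boldsymbol x\in S\},\qquad I(r)=r^D\sum_{\boldsymbol z\in T}\int_{Q_{\boldsymbol z}}e^{-r\langle\alpha,u\rangle}du,$$

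where $D=\dim\mathcal L$. With $r=\log(1/t)$, rescaling shows that $P(q\le t)$ lies between constant multiples of $I(r+C)$ and $I(r-C)$ for some constant $C$.

Each polyhedron $Q_{\boldsymbol z}$ is nonempty. Indeed, $\boldsymbol z$ disagrees with $\boldsymbol h$ at some variable, and the indicator that this variable agrees with $\boldsymbol h$ lies in $Q_{\boldsymbol z}$. When $S$ and $T$ are interchanged, use instead the number of disagreements with $\boldsymbol h$. If $u\in Q_{\boldsymbol z}$, then $2u+1$ is an interior point.

Since $\alpha$ is positive, $\langle\alpha,u\rangle$ attains its minimum $\lambda_{\boldsymbol z}$ over $Q_{\boldsymbol z}$ on a compact face, of dimension $m_{\boldsymbol z}$ say. Consider the part of $Q_{\boldsymbol z}$ where $\langle\alpha,u\rangle\le\lambda_{\boldsymbol z}+\epsilon$. For small $\epsilon$ it lies within distance $O(\epsilon)$ of this face, and it contains all points a fraction $c\epsilon$ of the way from the face to a fixed interior ball. Its volume is thus of order $\epsilon^{D-m_{\boldsymbol z}}$. For large $\epsilon$ its volume grows polynomially. Consequently $I(r)\asymp\sum r^{m_{\boldsymbol z}}e^{-\lambda_{\boldsymbol z}r}$, which gives the stated order with $\lambda=\min\lambda_{\boldsymbol z}$. We have $m_{\boldsymbol z}=0$ unless $\alpha$ is orthogonal to an edge of $Q_{\boldsymbol z}$.

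By linear programming duality, $\lambda_{\boldsymbol z}$ is the maximum of $\tau_S$ over nonnegative tables $\nu$ and $\tau$, with $\tau$ supported on $S$, such that $\mu=\nu+\tau-\tau_S1_{\boldsymbol z}$ matches $\alpha$. Any such $\mu$ is feasible in (6) and has $\mu_S\ge\tau_S$. Conversely, a feasible $\mu$ in (6) has this form with $\tau$ equal to its restriction to $S$. This proves (6).

Finally, suppose $\mu^*\ge0$ attains $\bar\alpha_S$ and $\mu^*_{\boldsymbol z}>0$ for some $\boldsymbol z\in T$. If $\mu$ is feasible in (6) for this $\boldsymbol z$, then $(1-\epsilon)\mu^*+\epsilon\mu$ is a nonnegative matching table for small $\epsilon>0$. Hence $\mu_S\le\bar\alpha_S$. ∎

**Example 2.** If there is no evidence, then $T$ contains an event determined by one variable, so $\mu_T>0$ for every nonnegative matching table. The exponent at zero is then always $\bar\alpha_S$.

For a conditional query, consider $P\{a_1\mid b_1,c_1\}$ under the posterior in Table 1 of Hooper (2008), where the structure is $B\leftarrow A\rightarrow C$. The listed weights are $\alpha_S=4.75$ and $\alpha_T=35.75$. The slices $a_1$ and $a_2$ of a matching table can be varied separately, so the equality condition holds at both ends. The exponents are $\min\{6.5,13.5\}=6.5$ at zero and $\min\{51.5,47.5\}=47.5$ at one.

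The condition cannot simply be dropped. If $A$ and $B$ are unconnected, then $P\{a\mid b\}=\theta_a$ has exponent $\alpha_a$, while $\bar\alpha_S=\min\{\alpha_a,\alpha_b\}$.

Theorem 3 shows that both the complex entries and the perfect structure are needed in Theorem 1.

**Theorem 4.**

(i) If the DAG is perfect and $\boldsymbol{HE}$ does not lie within a family, then no probability distribution on the positive matching tables makes $q$ a mixture of the laws $\mathrm{Beta}(\mu_S,\mu_T)$.

(ii) If the DAG is not perfect, then for every $\alpha$ there is a query that is not such a mixture, even with complex matching tables and a complex mixing measure of total mass one.

*Proof.* (i) Let $v$ be a product of one factor per variable. For a variable in $\boldsymbol{HE}$ the factor is $1$ at the value named in the query, $-1$ at one other value, and $0$ elsewhere. For any other variable it is the indicator of the baseline. Each family omits a variable of $\boldsymbol{HE}$, so $v\in\mathcal Z$, while $v_S=1$. Adding a small multiple of $v$ shows that every positive matching table has $\mu_S<\bar\alpha_S\le\lambda$.

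A mixing distribution gives positive probability to some compact set of positive tables, and on this set $\mu_S\le\lambda'$ for some $\lambda'<\lambda$. The mixture then has $P(q\le t)\ge ct^{\lambda'}$ for small $t$, contradicting Theorem 3.

(ii) Let $X_j$ be the first node with two nonadjacent parents, and consider the query $P\{\boldsymbol F_j=\boldsymbol f\}$. Every matching table has $\mu_S=\alpha_{\boldsymbol f}$ and $\mu_T=N-\alpha_{\boldsymbol f}$, so every mixture equals $\mathrm{Beta}(\alpha_{\boldsymbol f},N-\alpha_{\boldsymbol f})$. The query depends only on the network on $X_1\cdots X_{j-1}$. That network is perfect, and none of its families contains $\boldsymbol F_j$. Part (i), applied there to a point mass at the marginal table of $\alpha$, rules out this beta distribution. ∎

## 5 Discussion of Kleiter's mixture conjecture

Kleiter's Theorem 7, as described by Hooper (2008), concerns the network $A\rightarrow B$ with arbitrary Dirichlet weights $\alpha_a$ and $\alpha_{b|a}$. BDe constraints are not assumed in this section. The query $P\{a\mid b\}$ can be written as $\zeta_a/\sum_{a'}\zeta_{a'}$ with independent $\zeta_a=\gamma_a\theta_{b|a}$, where $\gamma_a$ is gamma with shape $\alpha_a$ and independent of $\theta_{b|a}$.

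Fix $a$ and put $r=\alpha_a$, $c=\alpha_{b|a}$, $s=\sum_{b'}\alpha_{b'|a}$, and $\Delta=r-s$. When $\Delta$ is a negative integer, the conjecture calls for a finite mixture in which the shape parameter of $\zeta_a$ runs in unit steps from $\max\{0,c+\Delta\}$ to $\min\{c,r\}$. Hooper's Theorem 3 shows that $\zeta_a$ is not a finite shape mixture of gamma distributions.

Kleiter's two endpoints are the Fréchet bounds for the first entry of the table in Example 1. Choose any $\delta_0$ strictly between them and put $\delta=\delta_0+iv$. For every real $\Delta<0$, the density of $\zeta_a$ is

$$\int_{-\infty}^\infty\frac{z^{\delta-1}e^{-z}}{\Gamma(\delta)}\,W(\delta;r,c,s)\,\frac{dv}{2\pi},\qquad z>0. \tag{7}$$

To verify this, note that the integrand is absolutely integrable in $(z,v)$ by Lemma 2. Multiply by $z^{i\omega}$, integrate over $z$, and apply (4) with $i\omega$ added to the first cell. The result is

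$$\frac{\Gamma(r+i\omega)}{\Gamma(r)}\cdot\frac{\Gamma(c+i\omega)\Gamma(s)}{\Gamma(c)\Gamma(s+i\omega)}=\mathcal E\,\zeta_a^{i\omega},$$

and these values determine the distribution.

If $\Delta\ge0$, first express $\mathrm{Beta}(c,s-c)$ as the finite mixture of its posteriors after more than $\Delta$ Bernoulli trials. Each component then has $\Delta<0$. Multiplying the representations over $a$ shows that, for all positive weights, the query is a mixture of the densities $\mathrm{be}(t;\delta_a,\sum_{a'\ne a}\delta_{a'})$ with product weights. The conjecture thus had the correct form and the correct interval, but the shape parameter must cross that interval along a vertical line in the complex plane.

## 6 Appendix: Proof of Theorem 2 on computation

Throughout, $\Pi$ denotes a positive quantity bounded by a polynomial in $k$, $M$, and the input length. Its value may change between occurrences. Note that $N\le dM$. We compute the characteristic function $\chi$ of $\ell=\log\{q/(1-q)\}$ and then invert it. Theorem 1 gives

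$$\chi(\omega)=\int_{\mathcal Z}\frac{\Gamma(\mu_S+i\omega)\Gamma(\mu_T-i\omega)}{\Gamma(\mu_S)\Gamma(\mu_T)}\,w(\mu)\,dv. \tag{8}$$

**Elimination.** The following scheme is modeled on junction tree propagation (Lauritzen and Spiegelhalter, 1988). Give a variable status 2 if it disagrees with $\boldsymbol e$, status 1 if it disagrees with $\boldsymbol h$, and status 0 otherwise. The status of a set of variables is the largest status of its members, or 0 if it is empty. Thus $S$ and $T$ are the events that $\boldsymbol X$ has status 0 and 1.

Add a node 0 with empty family. Each node $l$ holds a block $\boldsymbol B_l$, initially $\{X_l\}$ (empty for $l=0$), and a summary $Y_l=(\boldsymbol G_l,\text{status of }\boldsymbol B_l)$. For $j=n,\ldots,1$, let $l$ index the last parent of $X_j$, with $l=0$ if there is none. Form $J_j=(Y_l,Y_j)$ and then merge $\boldsymbol B_j$ into $\boldsymbol B_l$.

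Call the two summaries in $J_j$ the inputs of step $j$, and call the updated $Y_l$ its output $O_j$. Each $J_j$ has at most $9d^2$ cells and determines $O_j$. The last output $O_1$ is the status of $\boldsymbol X$. Every other output is an input to exactly one later step.

Since $\boldsymbol F_j\subseteq\boldsymbol G_l$, induction shows that the parents of variables in any current block $\boldsymbol B_l$ lie in $\boldsymbol B_l\cup\boldsymbol F_l$. In particular, at step $j$ no variable outside $\boldsymbol B_j$ has a parent in $\boldsymbol B_j$. The input $Y_l$ involves only variables outside $\boldsymbol B_j$, and $Y_j$ involves only $\boldsymbol B_j\cup\boldsymbol F_j$. Hence, for each value $\boldsymbol f$ of $\boldsymbol F_j$, the cells of $J_j$ form a full two-way table whose rows $y$ and columns $y'$ are values of the two inputs. Moreover,

$$p_{yy'}=p_y\,p_{y'|\boldsymbol f}. \tag{9}$$

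The conditional probabilities $p_{y'|\boldsymbol f}$ depend only on the CPtables of $\boldsymbol B_j$, while the $p_y$ depend only on the other CPtables.

**Choice of the real table.** We need a matching table whose margins $\alpha_{J_j}$ have no very small entries. Choose one configuration in each cell of each $J_j$; these can be recorded during the elimination. Give each chosen configuration mass $\epsilon=1/(18d^2nM)$, and subtract the resulting family margins from the Dirichlet weights.

The remainders $\alpha'_{\boldsymbol G_j}$ are positive and have a common total $N'$, and at each step $\alpha'_{\boldsymbol G_j}$ and $\alpha'_{\boldsymbol G_l}$ have the same $\boldsymbol F_j$ margin. By induction on $j$ they are the family margins of the positive table $N'\prod_j\alpha'_{\boldsymbol g_j}/\alpha'_{\boldsymbol f_j}$. Add the point masses back and use the resulting matching table as $\alpha$. All entries of all $\alpha_{J_j}$ now lie in $[\epsilon,N]$. They can be computed exactly in polynomial time by applying (9) to the product table.

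**A local mixing weight.** We assign complex tables $\mu_Y=\alpha_Y+iv_Y$ to the summaries and to the $J_j$. Initial summaries have $v_Y=0$. At step $j$, both input tables have $\boldsymbol F_j$ margin $\alpha_{\boldsymbol F_j}$. For each $\boldsymbol f$, let the corresponding two-way part $\mu^{\boldsymbol f}$ of $\mu_{J_j}$ range over the tables with the prescribed real part whose row totals $r$ and column totals $c$ are given by the inputs. Assign it the weight

$$\Gamma(\alpha_{\boldsymbol f})\,\Gamma(\mu^{\boldsymbol f})/\{\Gamma(r)\Gamma(c)\}.$$

Its free coordinates are the imaginary parts outside the first row and column, each integrated with a factor $1/(2\pi)$. The weight integrates to one, by (4) for two unconnected nodes. With a single row or column there is nothing to integrate and the weight equals one. The output table $\mu_{O_j}$ is the margin of $\mu_{J_j}$.

There are at most $9d^2n$ free coordinates in all, and the product of the weights is

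$$\tilde w=\frac{\Gamma(\mu_{O_1})}{K(\alpha)}\prod_{j=1}^n\frac{\Gamma(\mu_{J_j})}{\Gamma(\mu_{O_j})}.$$

Put $\rho=\max_j\|v_{J_j}\|$. Taking a margin cannot increase the norm, and each output is a margin both of its own $J_j$ and of the table it next enters. Telescoping along the path from the maximizing step to the last step gives

$$\|v_{O_1}\|+\sum_j\big(\|v_{J_j}\|-\|v_{O_j}\|\big)\ge\rho.$$

Lemma 2 therefore yields

$$|\tilde w|\le\exp\{\Pi\log(\Pi+\rho)-\pi\rho/2\}\le e^{\Pi-\rho}. \tag{10}$$

We claim that $\tilde w$ may replace $w$ in (8). Write $(a)_s=a(a+1)\cdots(a+s-1)$, and consider the property

$$\int\prod_y(\mu_y)_{s_y}=\mathcal E\prod_y(\gamma p_y)^{s_y}\qquad\text{for all nonnegative integers }s_y, \tag{11}$$

where $y$ ranges over the cells of some $Y$ and the integral uses either weight. This property passes from $Y$ to any function of $Y$, because rising factorials obey the multinomial theorem. For $w$ and $Y=\boldsymbol X$, both sides equal $K(\alpha+s)/K(\alpha)$, by (4) and Lemma 1. Thus (11) holds under $w$ for every $Y$. It then holds under $\tilde w$ for the initial summaries, whose tables equal $\alpha_Y$ under both weights.

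Suppose (11) holds under $\tilde w$ for the two inputs of step $j$. Let $s$ be a table of exponents on $J_j$, with margins $s_y$, $s_{y'}$, and $s_{\boldsymbol f}$. By (10) we may integrate out the steps in reverse order, and steps that do not feed into step $j$ contribute a factor of one. By (4), integrating step $j$ replaces $\prod(\mu_{yy'})_{s_{yy'}}$ with

$$\prod_y(\mu_y)_{s_y}\prod_{y'}(\mu_{y'})_{s_{y'}}\Big/\prod_{\boldsymbol f}(\alpha_{\boldsymbol f})_{s_{\boldsymbol f}}.$$

The two inputs depend on disjoint sets of earlier steps, so the remaining integral factors. The denominator is given by (11) under $w$ for $Y=\boldsymbol F_j$. The integral therefore equals

$$\mathcal E\prod_y(\gamma p_y)^{s_y}\cdot\frac{\mathcal E\prod_{y'}(\gamma p_{y'})^{s_{y'}}}{\mathcal E\prod_{\boldsymbol f}(\gamma p_{\boldsymbol f})^{s_{\boldsymbol f}}}=\mathcal E\prod_y(\gamma p_y)^{s_y}\cdot\mathcal E\prod_{y'}p_{y'|\boldsymbol f}^{\,s_{y'}}=\mathcal E\prod_{yy'}(\gamma p_{yy'})^{s_{yy'}},$$

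where both equalities use the independence noted after (9). So (11) holds for $J_j$, for $O_j$, and eventually for $O_1$.

It follows that $(v_S,v_T)$ has the same moments under $w$ and $\tilde w$. Both complex measures have exponentially decaying tails, so their Fourier transforms are analytic and coincide. This proves the claim.

**Quadrature.** Let $|\omega|\le\Pi$. By Lemma 2, the integrand in (8), with $\tilde w$ in place of $w$, still satisfies a bound of the form (10).

A unit change in one free coordinate alters four entries of its own table by $\pm1$. At each later step at most one input changes. That change sums to zero for each $\boldsymbol f$, so it is absorbed by the first row or column without increasing its norm. Every entry of every $v_{J_j}$ and $v_{O_j}$ is therefore an integer combination of the free coordinates, with coefficients at most 4 in absolute value.

Moving one coordinate a distance at most $\epsilon/8$ off the real axis thus keeps all real parts in $[\epsilon/2,N+1]$. The integrand remains analytic and bounded as in (10). Shifting that contour bounds its Fourier transform at frequency $\kappa$ by $\exp(\Pi-\epsilon\|\kappa\|_\infty/8)$. By Poisson summation, the trapezoidal rule with a suitable mesh $1/\Pi$ attains any prescribed error of the form $e^{-\Pi}$. This is the usual argument for analytic integrands (Trefethen and Weideman, 2014). By (10), the sum may be restricted to $\rho\le\Pi$ at the same cost.

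The remaining grid points correspond to sequences of tables $v_{J_j}$ that have entries on the grid, have norms at most $\Pi$, and satisfy the margin constraints. The summand is a product of one factor per table. The sum can therefore be accumulated in the order $j=n,\ldots,1$, storing a partial sum for each value of $v_{O_j}$. Each step examines at most $\Pi^{9d^2}$ tables.

All factors and the total number of terms are at most $e^\Pi$, so arithmetic with $\Pi$ bits suffices. The gamma and elementary functions can be evaluated to this precision in polynomial time. Hence $\chi(\omega)$ can be computed to polynomially many bits in polynomial time.

**Inversion.** Let $u_{\boldsymbol x}$ count the disagreements between $\boldsymbol x$ and $\boldsymbol h$. Then $u\in\mathcal L$ and $0\le u\le n$, with $u=0$ on $S$ and $u\ge1$ on $T$. Put $\ell(\xi)=\log\sum_Se^{\xi_{\boldsymbol x}}-\log\sum_Te^{\xi_{\boldsymbol x}}$. For real $z$, Lemma 1 gives

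$$K(\alpha)\chi(\omega)=\int_{\mathcal L}g(\xi+zu)\,e^{i\omega\ell(\xi+zu)}\,d\xi.$$

The right side is analytic for $|\operatorname{Im}z|<\pi/(2n)$, so the identity holds throughout that strip.

For $\omega>0$ take $z=-i\pi/(3n)$. Every term in the sum over $T$ then has argument in $[-\pi/3,-\pi/(3n)]$, so $\operatorname{Im}\ell\ge\pi/(3n)$. Also $|g(\xi+zu)|\le\prod\exp(\alpha_{\boldsymbol x}\xi_{\boldsymbol x}-e^{\xi_{\boldsymbol x}}/2)$, and this bound integrates to $2^NK(\alpha)$. Using conjugation for negative $\omega$, we obtain

$$|\chi(\omega)|\le2^Ne^{-\pi|\omega|/(3n)}. \tag{12}$$

Next, $|\ell|\le n\max\log(1/\theta_{c|\boldsymbol f})$ and $\mathcal E\,\theta_{c|\boldsymbol f}^{-1/(2M)}\le e^\Pi$. By Markov's inequality we may choose an integer $L\le\Pi$, larger than $|\log\{t/(1-t)\}|$, with $P(|\ell|\ge L)\le2^{-k-2}$. The reduction of $\ell$ modulo $2L$ to $[-L,L)$ has density

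$$\frac1{2L}\sum_{m=-\infty}^{\infty}\chi(\pi m/L)\,e^{-i\pi mx/L}.$$

Integrate this series term by term from $-L$ to $\log\{t/(1-t)\}$. By (12), the terms with $|m|>\Pi$ contribute at most $2^{-k-2}$. The remaining terms can be computed with total error at most $2^{-k-1}$ by the quadrature above. The result is within $2^{-k}$ of $P(q\le t)$. ∎

## References

Barnes, E. W. (1908). "A new development of the theory of the hypergeometric functions." *Proceedings of the London Mathematical Society* 6: 141–177.

Berkesch, C., Forsgård, J., and Passare, M. (2014). "Euler–Mellin integrals and A-hypergeometric functions." *Michigan Mathematical Journal* 63: 101–123.

Borinsky, M., Sattelberger, A.-L., Sturmfels, B., and Telen, S. (2023). "Bayesian integrals on toric varieties." *SIAM Journal on Applied Algebra and Geometry* 7: 77–103.

Dawid, A. P. and Lauritzen, S. L. (1993). "Hyper Markov laws in the statistical analysis of decomposable graphical models." *The Annals of Statistics* 21: 1272–1317.

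Dobra, A. and Fienberg, S. E. (2000). "Bounds for cell entries in contingency tables given marginal totals and decomposable graphs." *Proceedings of the National Academy of Sciences* 97: 11885–11892.

Heckerman, D., Geiger, D., and Chickering, D. M. (1995). "Learning Bayesian networks: the combination of knowledge and statistical data." *Machine Learning* 20: 197–243.

Hooper, P. M. (2008). "Exact distribution theory for belief net responses." *Bayesian Analysis* 3: 615–624.

Hooper, P. M., Abbasi-Yadkori, Y., Greiner, R., and Hoehn, B. (2009). "Improved mean and variance approximations for belief net responses via network doubling." In *Proceedings of the Twenty-Fifth Conference on Uncertainty in Artificial Intelligence*. arXiv:1205.2642.

Kleiter, G. D. (1996). "Propagating imprecise probabilities in Bayesian networks." *Artificial Intelligence* 88: 143–161.

Lauritzen, S. L. and Spiegelhalter, D. J. (1988). "Local computations with probabilities on graphical structures and their application to expert systems." *Journal of the Royal Statistical Society, Series B* 50: 157–224.

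Massam, H., Liu, J., and Dobra, A. (2009). "A conjugate prior for discrete hierarchical log-linear models." *The Annals of Statistics* 37: 3431–3467.

Nakamura, K., Nishino, M., and Yasuda, N. (2026). "Variance computation for weighted model counting with knowledge compilation approach." arXiv:2601.03523.

Nilsson, L. and Passare, M. (2013). "Mellin transforms of multivariate rational functions." *Journal of Geometric Analysis* 23: 24–46.

Springer, M. D. and Thompson, W. E. (1970). "The distribution of products of beta, gamma and Gaussian random variables." *SIAM Journal on Applied Mathematics* 18: 721–737.

Sundberg, R. (1975). "Some results about decomposable (or Markov-type) models for multidimensional contingency tables: distribution of marginals and partitioning of tests." *Scandinavian Journal of Statistics* 2: 71–79.

Trefethen, L. N. and Weideman, J. A. C. (2014). "The exponentially convergent trapezoidal rule." *SIAM Review* 56: 385–458.

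Van Allen, T., Singh, A., Greiner, R., and Hooper, P. M. (2008). "Quantifying the uncertainty of a belief net response: Bayesian error-bars for belief net inference." *Artificial Intelligence* 172: 483–513.
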